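# An always rate-optimal contrast function for discretely observed linear diffusions in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a $d$-dimensional Ornstein–Uhlenbeck process with unknown drift and diffusion matrices, observed at discrete times. Stable, neutral and explosive modes may occur together. The information then grows at several rates at once, and maximum likelihood can be inconsistent. We propose a contrast function that differs from the likelihood by two determinant terms. For every parameter and every step size, its minimizer is rate-optimal conditionally on the last observation, with finite-sample constants depending only on $d$. Under a spectral separation condition that allows repeated explosive eigenvalues, it attains the rate of the observed information in every direction. We also determine all continuous functionals that can be estimated consistently from one path. The same estimator recovers all of them, uniformly on compact sets.

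**Keywords** Non-ergodic diffusions · Discrete observations · Rate-optimality · Normalized information · Bridges · Estimable functionals

## 1 Introduction

### 1.1 Model

Let $X$ solve

$$X_0=x_0\in\mathbb R^d,\qquad dX_t=AX_t\,dt+\Sigma^{1/2}dW_t,\tag{1}$$

where $W$ is a $d$-dimensional Wiener process. The parameter $\vartheta=(A,\Sigma)$ ranges over the set $\mathcal P$ of pairs of a real matrix and a positive definite matrix. The true value $\vartheta_0=(A_0,\Sigma_0)$ lies in a given set $\Theta\subset\mathcal P$.

We observe $x_i=X_{t_i}$ at $t_i=ih$, $0\le i\le n$, and write $T=nh$. The step $h$ may depend on $n$. Put

$$F=e^{hA},\qquad Q=\int_0^he^{sA}\Sigma e^{sA^\top}ds,\qquad \Gamma_n=\sum_{j<n}F^jQ(F^j)^\top,\qquad G_n=h\sum_{i<n}x_ix_i^\top .$$

Then $x_i=Fx_{i-1}+\varepsilon_i$ with independent $\varepsilon_i\sim\mathcal N(0,Q)$. The matrix $\Gamma_n$ is the covariance of $x_n$, and $G_n$ measures the observed information on the drift.

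We write $|\cdot|$ for the Euclidean or Frobenius norm, $|v|_M^2=v^\top Mv$, and $\|g\|_n^2=h\sum_{i<n}|g(t_i)|^2$. An eigenvalue of $A$ is *explosive* if its real part is positive.

### 1.2 Parametric inference without ergodicity

Jacod (2006) obtained the rates $(\sqrt T,\sqrt n)$ for drift and diffusion parameters without ergodicity. Shimizu (2012) let the information grow at other rates, assuming that a normalized information and its inverse are tight. He asked for a contrast function that is rate-optimal in all cases, and suggested that his approach carries over to several dimensions.

In several dimensions the question is delicate already for (1). Basak and Lee (2008) proved consistency of maximum likelihood when the explosive eigenvalues are distinct. If an explosive eigenvalue has two independent eigenvectors, least squares is inconsistent although the information diverges in every direction (Nielsen 2008; Phillips and Magdalinos 2013). The latter authors give a consistent instrumental variable procedure for systems with a common explosive root.

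The finite-sample bounds of Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) exclude such matrices, and their constants depend on the Jordan decomposition. Uniform inference is available for scalar autoregressions (Magdalinos and Petrova 2025) and for non-explosive systems integrated of order at most one (Holberg and Ditlevsen 2023).

We answer Shimizu's question for the whole family (1). A single contrast function has the following properties.

- With no assumption on the parameter or the step, its near-minimizers cannot be reliably told apart from the truth given the last observation (Theorem 1).
- It yields explicit rates, including the full information rate at and near repeated explosive eigenvalues (Theorems 2 and 3, Corollary 1).
- It estimates every continuous functional that any method can estimate, and these functionals have an algebraic description (Theorem 4).

Conditional inference for non-ergodic models is an old idea; see Basawa and Brockwell (1984). The description of bridges in Sect. 2 comes from the theory of reciprocal processes (Krener 1988; Levy et al. 1990). The main new step is a bound on the likelihood ratio statistic of the bridge that is uniform over all matrices (Proposition 1).

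Section 2 introduces the classes of parameters that share their bridges. Section 3 states the results, Sect. 4 gives examples, and Sect. 5 discusses their scope. The proofs are in Sect. 6 and Appendix A.

## 2 Classes of processes with the same bridges

The *bridge* is the conditional law of $(x_1,\dots,x_{n-1})$ given $x_0$ and $x_n$. Let $b_\vartheta$ be its density at the observed endpoints, and let

$$\mathcal B_n(\vartheta,\vartheta')=-\log\int\sqrt{b_\vartheta b_{\vartheta'}}$$

be the Bhattacharyya distance. The two error probabilities of any test between $b_\vartheta$ and $b_{\vartheta'}$ sum to at least $\frac12e^{-2\mathcal B_n}$. Hence no procedure that is valid conditionally on the endpoints can resolve parameters at bounded distance. We call an estimator *conditionally rate-optimal* if its distance $\mathcal B_n$ from $\vartheta_0$ is tight.

**Definition 1** The *characteristics* of $\vartheta$ are

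$$\eta(\vartheta)=(S,\Omega,R)=\big(\Sigma^{-1},\ \Sigma^{-1}A-A^\top\Sigma^{-1},\ A^\top\Sigma^{-1}A\big).$$

Parameters with the same characteristics are *twins*. The *explosive subspace* $E(A)$ is the real spectral subspace of the explosive eigenvalues. We denote by $p_A$ the minimal polynomial of $A$ on $E(A)$, with $p_A=1$ if $E(A)=\{0\}$.

Twins have the same bridges, but their long-run behavior can be different.

**Example 1** Let $\Sigma=I$ and $\mu>0$. The matrices $\mu I$, $-\mu I$ and $\mu(2vv^\top-I)$, $|v|=1$, are all twins. We have $p_A=1$ for $-\mu I$, and $p_A(z)=z-\mu$ for the others.

## 3 The M-estimator and its properties

Up to a constant, minus twice the log-likelihood is

$$\ell_n(\vartheta)=\sum_{i=1}^n|x_i-Fx_{i-1}|^2_{Q^{-1}}+n\log\det Q .$$

Define the normalized information and the contrast function by

$$\mathcal I_n(\vartheta)=\frac{\det(I+G_n)}{\mathbb E_\vartheta\det(I+G_n)},\qquad \Psi_n(\vartheta)=\ell_n(\vartheta)-\log\det\Gamma_n(\vartheta)+|\log\mathcal I_n(\vartheta)|.\tag{2}$$

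The likelihood contains the density of the single vector $x_n$, whose covariance is unknown. It therefore rewards parameters that flatten $\Gamma_n$ around $x_n$, and the gain can be of order $T$. The second term of $\Psi_n$ removes this reward. The third term turns Shimizu's tightness assumption into a penalty.

For $u\ge1$ put

$$\mathcal C_n(u)=\{\vartheta\in\Theta:\Psi_n(\vartheta)\le\inf\nolimits_\Theta\Psi_n+u\}.$$

The estimator $\hat\vartheta_n=(\hat A_n,\hat\Sigma_n)$ is any measurable choice from $\mathcal C_n(1)$.

### 3.1 Assumptions

Theorem 1 needs neither of the following assumptions.

**Assumption 1** $\Theta$ is compact, $T\ge2$, and $h\le h_0$ for a sufficiently small constant $h_0=h_0(\Theta)$.

**Assumption 2** There is $\epsilon_0>0$ such that all explosive eigenvalues of drift matrices in $\Theta$ have real part at least $\epsilon_0$. If $\lambda$ is such an eigenvalue, no drift matrix in $\Theta$ has the eigenvalue $-\lambda$.

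Assumption 2 places no restriction on multiplicities or Jordan blocks.

### 3.2 A result for all parameters

Put $k=d^2+d(d+1)/2$ and $n_0=8(k+2)(d+1)$.

**Theorem 1** *There is a constant $C$, depending only on $d$, with the following property. Let $\Theta\subset\mathcal P$, $\vartheta_0\in\Theta$, $x_0\in\mathbb R^d$, $h>0$, $n\ge n_0$ and $u\ge1$ be arbitrary. With probability at least $1-Ce^{-u/C}$,*

$$\vartheta_0\in\mathcal C_n(u)\qquad\text{and}\qquad\sup_{\vartheta\in\mathcal C_n(u)}\mathcal B_n(\vartheta,\vartheta_0)\le u .$$

*In particular, $\hat\vartheta_n$ is conditionally rate-optimal, uniformly over all parameters and step sizes.*

Thus one critical value gives a confidence region in every regime. The proof applies to every Gaussian vector autoregression of order one with nonsingular innovation covariance.

### 3.3 Rates of convergence

**Theorem 2** *Under Assumption 1, there is $C=C(\Theta)$ such that, with probability at least $1-Ce^{-u/C}$, every $\vartheta\in\mathcal C_n(u)$ satisfies*

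$$n|\Sigma-\Sigma_0|^2+T|\eta(\vartheta)-\eta(\vartheta_0)|^2\le Cu .$$

These uniform rates cannot be improved even in the ergodic case (Gobet 2002).

**Theorem 3** *Under Assumptions 1 and 2, there is $C=C(\Theta)$ such that, with probability at least $1-Ce^{-u/C}-C/T$, we have $G_n\ge TI/C$ and every $\vartheta\in\mathcal C_n(u)$ satisfies*

$$|(A-A_0)G_n^{1/2}|^2\le Cu .$$

**Corollary 1** *Let $\Theta$ be any compact set, $h\to0$ and $T\to\infty$. Suppose that each explosive eigenvalue $\lambda$ of $A_0$ has geometric multiplicity one and that $-\lambda$ is not an eigenvalue of $A_0$. Then*

$$\big((\hat A_n-A_0)G_n^{1/2},\ \sqrt n(\hat\Sigma_n-\Sigma_0)\big)\quad\text{is tight.}$$

*Remark 1* The normalization by $G_n^{1/2}$ is optimal without any conditioning. Fix $Q/h$ and give $B=(F-I)/h$ a standard Gaussian prior. The posterior is Gaussian with precision at most $C(I+G_n)\otimes I$. So for any estimator $\tilde B$ and any data-dependent unit vectors $a,v$, the event $|a^\top(\tilde B-B)(I+G_n)^{1/2}v|\le\epsilon$ has Bayes probability $O(\epsilon)$. By domination, the same holds for the uniform prior on any fixed ball.

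### 3.4 Estimable functionals

**Theorem 4** *For a continuous function $f:\mathcal P\to\mathbb R$, the following are equivalent.*

*(a) Some estimator based on the whole path $(X_t)_{t\le T}$ is consistent for $f(\vartheta)$ at every $\vartheta\in\mathcal P$, as $T\to\infty$.*

*(b) $f(\vartheta)$ depends on $\vartheta$ only through $\eta(\vartheta)$ and $p_A$.*

*(c) For every compact $\Theta$, under Assumption 1 and as $T\to\infty$, $f(\hat\vartheta_n)\to f(\vartheta_0)$ in probability, uniformly in $\vartheta_0\in\Theta$.*

## 4 Examples

### 4.1 A repeated explosive eigenvalue

Let $d=2$ and $A_0=\mu I$ with $\mu>0$, where least squares is inconsistent. Here $X_t=e^{\mu t}Z+Y_t$, with $Z$ Gaussian and $Y$ stationary. Any compact $\Theta$ whose drift matrices have only explosive eigenvalues satisfies Assumption 2. Theorem 3 gives

$$\hat A_n-A_0=O_P(T^{-1/2}),\qquad(\hat A_n-A_0)Z=O_P(e^{-\mu T}).$$

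The bound of that theorem is uniform as two distinct eigenvalues merge.

### 4.2 Four rates at once

Let $A_0$ be block diagonal with blocks $-2$, $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $I_2$. The information grows like $T$, $T^2$, $T^4$ and $e^{2T}$ in different directions. Assumption 2 holds if the real parts of all eigenvalues in $\Theta$ lie in $[-3,-\frac32]\cup[-\frac12,0]\cup[\frac34,\frac54]$. The estimator then attains all four rates, with no relation between $n$ and $h$.

### 4.3 No prior knowledge of the spectrum

The growth exponent $\max\operatorname{Re}\lambda(A)$ satisfies (b). It is read from $p_A$ if $p_A\ne1$. If $p_A=1$, then $\eta$ determines $A$ by Lemma 6(i). So the exponent is uniformly estimable on every compact set.

For $d\ge2$, Example 1 shows that $\operatorname{tr}A$ violates (b). Some restriction such as Assumption 2 is therefore needed to estimate $A$ itself.

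## 5 Concluding remarks

For linear drift, one contrast function is conditionally rate-optimal at every parameter and recovers every estimable continuous functional.

Unconditional optimality of the rate for $A$ is proved only in the settings of Theorem 3 and Corollary 1. We have not derived limit distributions or optimized the dependence on $d$. The proofs use Gaussianity, so they do not settle Shimizu's question for nonlinear drift.

## 6 Proofs

### 6.1 Auxiliary results

In Lemmas 1–4 and Proposition 1, $F$ is any real matrix and $Q$ is any positive definite matrix. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

Let $H_n$ be the space of sequences $y:\mathbb Z\to\mathbb R^d$ that vanish outside the open interval $(0,n)$. For a pair of matrices $U=(U_0,U_1)$ with $U_0$ symmetric, put

$$q_U(x)=\sum_{i=1}^{n-1}x_i^\top U_0x_i-2\sum_{i=1}^nx_i^\top U_1x_{i-1}.$$

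These pairs form a space of dimension $k$. For finitely supported $y$, let $\mathcal E_U(y)$ be the same expression summed over $\mathbb Z$.

The bridge of $(F,Q)$ has density proportional to $e^{-q_U/2}$ with $U=(Q^{-1}+F^\top Q^{-1}F,\ Q^{-1}F)$. For this $U$, the form $\mathcal E_U$ equals

$$\mathcal E(y)=\sum_i|y_i-Fy_{i-1}|^2_{Q^{-1}}.$$

So the centered bridge is a standard Gaussian vector of the Euclidean space $(H_n,\mathcal E)$.

Let $(Ly)_i=y_{i-1}$. For an integer $m\ge1$ define

$$\chi(z)=\det(I-zF^m),\qquad P(z)=\operatorname{adj}(I-z^mF^m)\sum_{j<m}z^jF^j=\sum_{j<md}P_jz^j .$$

Then

$$P(z)(I-zF)=(I-zF)P(z)=\chi(z^m)I.\tag{3}$$

Let $\omega=\prod(1+|\lambda|)$, the product over the eigenvalues of $F^m$. It bounds the sum of the absolute values of the coefficients of $\chi$.

The first lemma says that a path can be cut off at bounded cost, whatever $F$ is.

**Lemma 1** *Let $n\le Jm$. For $0\le s\le n$ there is a linear map $y\mapsto y^{(s)}$ on $H_n$ such that $y^{(s)}_i=y_i$ for $i\le s$, $y^{(s)}_i=0$ for $i\ge s+md$, and*

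$$\mathcal E(y^{(s)})\le C(d,J)\,\mathcal E(y).$$

*Proof* Choose $\rho\in[1,2]$ at distance at least $1/(2d+2)$ from $1/|\lambda|$ for every nonzero eigenvalue $\lambda$ of $F^m$. On $|z|=\rho$ we have $|1-z\lambda|\ge|\lambda|/(2d+2)$, and also $|1-z\lambda|\ge1/2$ if $|\lambda|\le1/4$. Hence $|\chi|\ge c\omega$ on this circle. The Laurent expansion $1/\chi(z)=\sum_{j\in\mathbb Z}a_jz^j$ there has real coefficients with

$$|a_j|\le C2^{|j|}/\omega.\tag{4}$$

Put $w=\sum_ja_jL^{mj}(I-FL)y$, a finite sum at each site. By (3), $P(L)w=y$. Define

$$y^{(s)}=P(L)\big(w\mathbf 1_{(-\infty,s]}\big).$$

The first two assertions hold because $\deg P<md$.

By (3), $(I-FL)y^{(s)}=\chi(L^m)(w\mathbf 1_{(-\infty,s]})$. This sequence vanishes at $i\le0$. At $i\ge1$ it involves only $w_l$ with $1-md\le l\le n$, and these involve only $a_j$ with $|j|\le J+d$. Both filters are scalar, so

$$\mathcal E(y^{(s)})^{1/2}\le\omega\sum_{|j|\le J+d}|a_j|\ \mathcal E(y)^{1/2}.$$

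Now use (4). □

**Lemma 2** *Let $r=4(k+2)$ and $n\ge n_0$. For any $U$, the eigenvalues $s_j$ of $\mathcal E_U$ relative to $\mathcal E$ on $H_n$ satisfy*

$$\prod_j(1+ts_j^2)\ge\Big(1+ct\sum_js_j^2\Big)^r,\qquad t\ge0 .$$

*Proof* Put $m=\lfloor n/n_0\rfloor$, $l=2(d+1)m$ and $J=\lceil n/m\rceil\le2n_0$. Let $B_n$ and $B_l$ be the symmetric operators representing $\mathcal E_U$ on $(H_n,\mathcal E)$ and $(H_l,\mathcal E)$. Both forms are translation invariant.

For $1\le j\le J$ put $\pi_jy=y^{(jm)}-y^{((j-1)m)}$, reading $y^{(0)}$ as $0$ and $y^{(Jm)}$ as $y$. These maps have bounded norms, and $\sum_j\pi_jy=y$. The sequence $\pi_jy$ is supported in $((j-1)m,(j+d)m)$.

The bilinear form $\mathcal E_U(\pi_jy,\pi_{j'}y')$ vanishes if the two intervals are disjoint. Otherwise both lie in a translate of $(0,l)$, and the form has Hilbert–Schmidt norm at most $C\|B_l\|_{\rm HS}$. Summing over $j,j'$ gives $\|B_n\|_{\rm HS}\le C\|B_l\|_{\rm HS}$.

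Since $rl\le n$, the space $H_n$ contains $r$ translates of $H_l$ that are orthogonal for both forms. So a compression of $B_n$ is the direct sum of $r$ copies of $B_l$. Compression does not increase singular values. Therefore

$$\det(I+tB_n^2)\ge\det(I+tB_l^2)^r\ge(1+t\|B_l\|_{\rm HS}^2)^r .\qquad\square$$

Let $\mathfrak F$ be the family of all probability densities of $(x_1,\dots,x_{n-1})$ proportional to some $e^{-q_U/2}$. For $b\in\mathfrak F$ put

$$\Lambda(b)=-2\log b(x_1,\dots,x_{n-1})-(n-1)d\log2\pi,\qquad\Lambda_{\min}=\inf_{b\in\mathfrak F}\Lambda(b).$$

**Proposition 1** *Let $n\ge n_0$, and let $b$ be the bridge of $(F,Q)$ with arbitrary endpoints. Under $b$,*

$$\mathbb P\big(\Lambda(b)-\Lambda_{\min}>u\big)\le Ce^{-u/C}.$$

*Proof* The centered variables $q_U-\mathbb Eq_U$ span a subspace of $L^2(b)$ of dimension at most $k$. Let $Y$ be the random vector formed by an orthonormal basis. For a unit vector $a$,

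$$a^\top Y=\sum_j\{s_j(\xi_j^2-1)+c_j\xi_j\},\qquad2\sum_js_j^2+\sum_jc_j^2=1,$$

where the $\xi_j$ are independent standard normal and the $s_j$ satisfy Lemma 2. The characteristic function has modulus

$$\prod_j(1+4t^2s_j^2)^{-1/4}\cdot\exp\Big(-\sum_j\frac{t^2c_j^2}{2(1+4t^2s_j^2)}\Big).$$

Let $|t|\ge1$. If $\sum s_j^2\ge1/(4|t|)$, the first factor is at most $C|t|^{-k-2}$. Otherwise $\sum c_j^2\ge1/2$, and the second factor is at most $e^{-|t|/8}$. By Fourier inversion, the distribution function $\Phi_a$ of $a^\top Y$ satisfies $|\Phi_a^{(k+1)}|\le C$.

Fix $\rho\in(0,1/2)$ and choose $y_a$ with $\Phi_a(y_a)=\rho^{k+1}$. The finite difference of order $k+1$ at the nodes $y_a+2\rho,\ y_a,\ y_a-2\rho,\dots$ is $O(\rho^{k+1})$. At every node but the first, $\Phi_a\le\rho^{k+1}$. Hence

$$\Phi_a(y_a+2\rho)\le C\rho^{k+1}.\tag{5}$$

Quadratic Gaussian polynomials with mean zero and unit variance have uniformly bounded moments of each order. So $\mathbb P(|Y|>K)\le\rho^{k+1}/2$ for $K=C\rho^{-1/(2k)}$. Take a $(\rho/K)$-net of the unit sphere with at most $(3K/\rho)^k$ points. By (5), outside an event of probability $C\rho^{1/2}$, we have $|Y|\le K$ and $a^\top Y>y_a+2\rho$ for all $a$ in the net.

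Fix such a value of $Y$, and let $Y'$ be an independent copy. Given a unit vector $v$, let $a$ be the nearest net point. If $a^\top Y'\le y_a$ and $|Y'|\le K$, then $v^\top Y'\le y_a+\rho\le v^\top Y$. Thus

$$\mathbb P(v^\top Y'\le v^\top Y\mid Y)\ge\rho^{k+1}/2$$

for all unit vectors $v$, and hence for all $v$.

The likelihood ratio of any member of $\mathfrak F$ to $b$ has the form $e^{-v^\top Y}/\mathbb Ee^{-v^\top Y'}$. By Markov's inequality and the last display, it is at most $2\rho^{-k-1}$. Choose $\rho$ with $2\log(2\rho^{-k-1})=u$. Bounded values of $u$ are covered by enlarging $C$. □

Let $\mathfrak m(F)=\sum\log\max(1,|\lambda|)$, summed over the eigenvalues of $F$. Let $M_n$ be the covariance of $x_{\lfloor n/2\rfloor}$ under the bridge, so that

$$v^\top M_n^{-1}v=\min\{\mathcal E(y):y\in H_n,\ y_{\lfloor n/2\rfloor}=v\}.\tag{6}$$

**Lemma 3** *For $n\ge2d$,*

$$|\log\det\Gamma_n-2n\,\mathfrak m(F)-\log\det M_n|\le C.$$

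*Proof* By (6), $M_n\le M_{2n}$. For $y\in H_{2n}$ and $m=\lfloor n/(2d)\rfloor$, the sequence $y^{(n)}-y^{(n-md)}$ equals $y_n$ at $n$ and is supported in $(n-md,n+md)$. So Lemma 1 gives $M_{2n}\le CM_n$.

Put $\gamma_n=\log\det\Gamma_n$. We have

$$M_{2n}^{-1}=\Gamma_n^{-1}+(F^n)^\top\Gamma_n^{-1}F^n,\qquad\Gamma_{2n}=\Gamma_n+F^n\Gamma_n(F^n)^\top .$$

Taking determinants gives $2\gamma_n=\gamma_{2n}+\log\det M_{2n}$. By iteration,

$$\gamma_n=2^{-J}\gamma_{2^Jn}+\sum_{j=1}^J2^{-j}\log\det M_{2^jn},$$

and $0\le\log\det M_{2^jn}-\log\det M_n\le Cj$.

It remains to show that $\gamma_N/N\to2\mathfrak m(F)$ for fixed $(F,Q)$. Let $\Pi$ be the spectral projection for $|\lambda|>1$, and put $D_N=F^{-N}\Pi+I-\Pi$, the inverse being taken on the range of $\Pi$. The matrix $D_N\Gamma_ND_N^\top$ grows at most polynomially. The terms $j=0$ and $j=N-1$ of $\Gamma_N$ bound it below by a fixed positive definite matrix. Since $|\det D_N|=e^{-N\mathfrak m(F)}$, the claim follows. □

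**Lemma 4** *Put $V_m=\omega^{-2}\sum_jP_jQP_j^\top$. Then $V_m\ge\omega^{-2}\Gamma_m$, and $G_n\ge TV_m/4$ with probability at least $1-Cm/n$.*

*Proof* The first claim holds because $P_j=F^j$ for $j<m$. For the second we may assume $2md\le n$, and we use the familiar Cayley–Hamilton filter. By (3),

$$\zeta_i:=\omega^{-1}(\chi(L^m)x)_i=\omega^{-1}(P(L)\varepsilon)_i,\qquad i\ge md .$$

This is a centered, $md$-dependent Gaussian sequence with covariance $V_m$. Young's inequality gives $G_n\ge h\sum_{md\le i<n}\zeta_i\zeta_i^\top$. After multiplication by $V_m^{-1/2}$ on both sides, the last sum has mean at least $TI/2$, and its entries have variance at most $CT^2m/n$. Apply Chebyshev's inequality. □

**Lemma 5** *Let $g$ solve a monic linear differential equation of order at most $2d$, with constant coefficients bounded by $K$. If $h\le h_0(K,d)$ and $t_b-t_a\ge1$, then*

$$|g^{(j)}(t_b)|^2+h\sum_{a\le i<b}|g^{(j)}(t_i)|^2\le C(K,d,j)\,h\sum_{a\le i<b}|g(t_i)|^2 .$$

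*Proof* Split the interval into blocks of length between 1 and 4. On each block $\sup|g^{(j)}|\le C\|g\|_{L^2}$, by compactness of the set of coefficients and normalized initial values. The cases $j=0,1$ show that the Riemann sum of $|g|^2$ differs from the integral by at most $Ch\|g\|_{L^2}^2$. □

We also use two known facts. First, by Carbery and Wright (2001, Theorem 8), a nonzero polynomial $\phi\ge0$ of degree at most $2d$ in a Gaussian vector of any dimension satisfies

$$\mathbb P(\phi\le\epsilon\,\mathbb E\phi)\le C\epsilon^{1/(2d)}.\tag{7}$$

Second, let two bridges have means $\bar x,\bar x'$, covariances $\mathsf C,\mathsf C'$ and forms $\mathcal E,\mathcal E'$. The Gaussian formula for the Bhattacharyya distance reads

$$4\mathcal B_n=|\bar x-\bar x'|^2_{(\mathsf C+\mathsf C')^{-1}}-\sum_j\log(1-\tau_j^2),\tag{8}$$

where the $\tau_j$ are the eigenvalues of $\mathcal E-\mathcal E'$ relative to $\mathcal E+\mathcal E'$ on $H_n$. In particular,

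$$\sum_j\tau_j^2\le4\mathcal B_n,\qquad\mathcal E+\mathcal E'\le4e^{4\mathcal B_n}\min(\mathcal E,\mathcal E').\tag{9}$$

### 6.2 Proof of Theorem 1

Put $\mathcal R_n(\vartheta)=|x_n-F^nx_0|^2_{\Gamma_n^{-1}}$. Factoring the likelihood into the bridge and the law of $x_n$ gives

$$\ell_n(\vartheta)-\log\det\Gamma_n(\vartheta)=\Lambda(b_\vartheta)+\mathcal R_n(\vartheta).\tag{10}$$

So $\Psi_n(\vartheta)-\Lambda_{\min}$ is the sum of the three nonnegative terms

$$\Lambda(b_\vartheta)-\Lambda_{\min},\qquad\mathcal R_n(\vartheta),\qquad|\log\mathcal I_n(\vartheta)|.\tag{11}$$

At $\vartheta_0$, each has an exponential tail depending only on $d$. For the first this is Proposition 1, and the second is $\chi^2_d$. For the third, apply Markov's inequality and (7) to $\det(I+G_n)$. Hence the event

$$\mathcal G_n(u)=\{\Psi_n(\vartheta_0)\le\Lambda_{\min}+u\}$$

has probability at least $1-Ce^{-u/C}$. On this event $\vartheta_0\in\mathcal C_n(u)$, and for every $\vartheta\in\mathcal C_n(u)$ the terms (11) sum to at most $2u$.

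The density $e^{\mathcal B_n}\sqrt{b_\vartheta b_{\vartheta_0}}$ belongs to $\mathfrak F$. Therefore

$$\Lambda_{\min}\le\tfrac12\{\Lambda(b_\vartheta)+\Lambda(b_{\vartheta_0})\}-2\mathcal B_n(\vartheta,\vartheta_0)\le\Lambda_{\min}+2u-2\mathcal B_n(\vartheta,\vartheta_0).\qquad\square$$

From now on constants may depend on $\Theta$. We take $h_0$ so small that $T\ge2$ implies $n\ge n_0$.

### 6.3 Proof of Theorem 2

It suffices to prove, for $\vartheta,\vartheta'\in\Theta$ and $\delta=\eta(\vartheta)-\eta(\vartheta')$, that

$$n|S-S'|^2+T|\delta|^2\le C\mathcal B_n(\vartheta,\vartheta').$$

For $g\in H^1_0(0,T)$ put

$$\mathcal A_\eta(g)=\int(\dot g^\top S\dot g-\dot g^\top\Omega g+g^\top Rg)\,dt .$$

This is linear in $\eta$. For $\eta=\eta(\vartheta)$ it equals $\int|\dot g-Ag|^2_{\Sigma^{-1}}dt$. By the minimum energy formula for linear control systems, $\mathcal E(y)$ is the minimum of $\mathcal A_\eta(g)$ over the $g$ with $g(t_i)=y_i$.

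Write the minimizer as $\tilde y+e$, where $\tilde y$ is the linear interpolation of $y$. Since $e$ vanishes on the grid, $\int\dot{\tilde y}^\top S\dot e=0$ and $\|e\|_{L^2}\le h\|\dot e\|_{L^2}$. The first-order condition and an integration by parts give, for small $h$,

$$c\|e\|_{H^1}^2\le\mathcal A_\eta(e)=-\mathcal A_\eta(\tilde y,e)\le Ch\|\tilde y\|_{H^1}\|e\|_{H^1}.$$

The difference $\mathcal E(y)-\mathcal E'(y)$ lies between the values of $\mathcal A_\delta$ at the two minimizers. Hence

$$|\mathcal E(y)-\mathcal E'(y)-\mathcal A_\delta(\tilde y)|\le Ch|\delta|\,\|\tilde y\|_{H^1}^2,\qquad(\mathcal E+\mathcal E')(y)\le C\|\tilde y\|^2_{H^1}.\tag{12}$$

Put $\tau(y)=|\mathcal E(y)-\mathcal E'(y)|/(\mathcal E+\mathcal E')(y)$. If $H_n$ contains $N$ translates of $y$ whose supports are disjoint and not adjacent, then $N\tau(y)^2\le4\mathcal B_n$ by (9). We make two choices of $y$.

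The form $\mathcal A_\delta$ vanishes on $C_c^\infty(0,1)$ only if $\delta=0$, as its Euler–Lagrange operator shows. So there is a fixed finite set of such functions $\varphi$ with $\max_\varphi|\mathcal A_\delta(\varphi)|\ge c|\delta|$ for all $\delta$. Sampling the maximizing $\varphi$ gives $\tau(y)\ge c|\delta|$ by (12), with $N\ge T/4$. Thus $T|\delta|^2\le C\mathcal B_n$.

Next let $y$ be supported at one site, where it equals a unit eigenvector of $S-S'$ for an eigenvalue of largest modulus. Then (12) gives $\tau(y)\ge c|S-S'|-Ch|\delta|$, with $N=\lfloor n/2\rfloor$. Since $nh^2\le T$, we obtain $n|S-S'|^2\le C\mathcal B_n$. □

### 6.4 Proof of Theorem 3

Work on $\mathcal G_n(u)$ and let $\vartheta\in\mathcal C_n(u)$. Put $\delta=\eta(\vartheta)-\eta(\vartheta_0)$, so that $T|\delta|^2\le Cu$, and

$$\Delta=\frac{F-F_0}h=\frac1h\int_0^he^{(h-s)A}(A-A_0)e^{sA_0}ds.\tag{13}$$

By Lemma 4 with $m=\lceil1/h\rceil$, we may also assume $G_n\ge cTI$, at a cost $C/T$ in probability.

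*Step 1: a midpoint inequality.* Define

$$Q_*^{-1}=\tfrac12(Q^{-1}+Q_0^{-1}),\qquad\Xi=\tfrac12Q_*Q^{-1},\qquad F_*=F_0+h\Xi\Delta.$$

Completing the square gives

$$|y-Fx|^2_{Q^{-1}}+|y-F_0x|^2_{Q_0^{-1}}=2|y-F_*x|^2_{Q_*^{-1}}+|h\Delta x|^2_{(Q+Q_0)^{-1}}.\tag{14}$$

By concavity, $\log\det Q+\log\det Q_0\ge2\log\det Q_*$. Write $\ell,\ell_0,\ell_*$ and $\gamma,\gamma_0,\gamma_*$ for the three values of $\ell_n$ and of $\log\det\Gamma_n$. Identity (10) holds for $(F_*,Q_*)$ too, so $\ell_*-\gamma_*\ge\Lambda_{\min}$. Therefore

$$c|\Delta G_n^{1/2}|^2\le\ell+\ell_0-2\ell_*\le4u+\gamma+\gamma_0-2\gamma_* .$$

By (14) and (9), $\mathcal E_*\le2e^{4u}\min(\mathcal E,\mathcal E_0)$. By (6), the values of $\log\det M_n$ at $\vartheta$ and $\vartheta_0$ exceed the value at $(F_*,Q_*)$ by at most $Cu$. Lemma 3 now yields

$$c|\Delta G_n^{1/2}|^2\le Cu+2n\{\mathfrak m(F)+\mathfrak m(F_0)-2\mathfrak m(F_*)\}.\tag{15}$$

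*Step 2: the explosive part.* Let $\Pi$ be the spectral projection onto $E(A_0)$, and put $K=SA-S_0A_0$. Then

$$K-K^\top=\Omega-\Omega_0,\qquad A^\top K+K^\top A_0=R-R_0+A^\top(S-S_0)A_0 .$$

So $|A^\top K\Pi+K\Pi A_0|\le C|\delta|$. By Assumption 2, the map $M\mapsto A^\top M+MA_0$ is invertible on $\{M:M=M\Pi\}$. The inverse is uniformly bounded because $\Theta$ is compact and $\Pi$ is continuous on it. Hence

$$|(A-A_0)\Pi|+|\Delta\Pi|\le C|\delta|.\tag{16}$$

In particular, twins in $\Theta$ agree on both of their explosive subspaces, so they are equal by Lemma 6(i). By compactness, if $|\vartheta-\vartheta_0|$ exceeds a fixed small constant, then $|\delta|\ge c$ and $T\le Cu$. In that case the right side of (15) is at most $Cu$. In the next step we may therefore assume that $|\vartheta-\vartheta_0|$ is small.

*Step 3: the second difference.* For a small matrix $M$, let $g(M)$ be the sum of $h^{-1}\log|1+h\lambda|$ over the eigenvalues of $(F_0-I)/h+M$ with $\operatorname{Re}\lambda>\epsilon_0/2$. A contour integral shows that $g$ is smooth, with derivatives bounded uniformly in $\vartheta_0$ and $h$. We have $\mathfrak m(F_0+hM)\ge hg(M)$, with equality at $M=0$ and $M=\Delta$.

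If $M\Pi=0$, the perturbation vanishes on $E(A_0)$, and $g(M)=g(0)$. Consequently, for all small $M$,

$$g(M)-g(0)=g(M)-g(M-M\Pi)=g'(0)[M\Pi]+O(|M||M\Pi|).$$

Since $\Xi=I/2+O(|\vartheta-\vartheta_0|)$, it follows from (16) that

$$g(\Delta)+g(0)-2g(\Xi\Delta)\le C|\vartheta-\vartheta_0||\Delta\Pi|\le C(|\Delta|+|\delta|)|\delta| .$$

Now (15) and $G_n\ge cTI$ give

$$|\Delta G_n^{1/2}|^2\le Cu+C\sqrt u\,|\Delta G_n^{1/2}|,\tag{17}$$

so $|\Delta G_n^{1/2}|^2\le Cu$.

*Step 4: return to $A$.* Split $[0,T]$ at grid points into blocks of length between 1 and 4. On the block starting at $s$, write $X_t=e^{(t-s)A_0}X_s+\zeta_t$. The pieces of $\zeta$ are independent with bounded fourth moments, so $\|\zeta\|_n^2\le CT$ with probability at least $1-C/T$.

Lemma 5 gives $\|MA_0(X-\zeta)\|_n\le C\|M(X-\zeta)\|_n$ for every matrix $M$. Together with $G_n\ge cTI$, this yields $|MA_0G_n^{1/2}|\le C|MG_n^{1/2}|$. By (13),

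$$|\{\Delta-(A-A_0)\}G_n^{1/2}|\le Ch\,|(A-A_0)G_n^{1/2}|.$$

For small $h_0$ the theorem follows. □

### 6.5 Proof of Theorem 4

Call twins $\vartheta,\vartheta'$ *compatible* if $p_A$ divides the characteristic polynomial of $A'$ and $p_{A'}$ divides that of $A$.

Let $\bar x$ be the bridge mean under the true parameter, and put

$$\mathcal G_n^*=\mathcal G_n(\sqrt T)\cap\{\|x-\bar x\|_n^2\le T\,\mathbb E\|x-\bar x\|_n^2\}.$$

The probability of this event tends to one uniformly as $T\to\infty$.

**Proposition 2** *Let Assumption 1 hold and $T\to\infty$. Along a subsequence, take true parameters converging to $\vartheta_\infty$ and samples in $\mathcal G_n^*$ whose estimates converge to $\vartheta'_\infty$. Then $\vartheta_\infty$ and $\vartheta'_\infty$ are compatible.*

*Proof* The limits are twins by Sect. 6.3. Write $\vartheta$ and $\vartheta'$ for the true parameter and the estimate, suppressing $n$. They are now deterministic sequences, and at both of them the terms (11) are at most $2\sqrt T$. For paths, write $g\approx\tilde g$ if $\|g-\tilde g\|_n\le e^{o(T)}$.

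*Step 1: the sample is close to an exponential path of each parameter.* Let $q$ run over the monic real irreducible polynomials whose roots are explosive eigenvalues of $A_\infty$ or $A'_\infty$. Let $\alpha_q>0$ be the real part of these roots. Let $\Pi_q$ be the spectral projection of $A$ for the eigenvalues converging to them, and put $\Pi=\sum_q\Pi_q$. Define

$$Z=e^{-TA}\Pi X_T,\qquad Y_t=X_t-e^{tA}Z .$$

For $s\ge0$, each $\epsilon>0$ and large $n$, we have $|e^{-sA}\Pi|\le Ce^{-cs}$ and $|e^{sA}(I-\Pi)|\le C_\epsilon e^{\epsilon s}$. Variation of constants gives $\mathbb E_\vartheta\|Y\|_n^2\le e^{o(T)}$. It also shows that, under $\vartheta$, the vector $Z$ is Gaussian on the range of $\Pi$, with bounded mean and with covariance bounded above and below.

For any $V$ jointly Gaussian with $X_T$, the Cauchy–Schwarz inequality gives

$$|\mathbb E[V\mid X_T=x_n]-\mathbb EV|^2\le\mathcal R_n\,\mathbb E|V|^2.$$

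Let $z$ be the observed value of $Z$, and put $g(t)=e^{tA}z$. We obtain $|z|\le e^{o(T)}$ and $\bar x\approx g$. Since $Z$ is a function of $X_T$, the bridge covariance satisfies $h\operatorname{tr}\mathsf C\le\mathbb E_\vartheta\|Y\|_n^2$.

All this holds for $\vartheta'$ as well. By (8), $\|\bar x-\bar x'\|_n^2\le4\mathcal B_n\,h\operatorname{tr}(\mathsf C+\mathsf C')$. Hence $x\approx g\approx g'$.

*Step 2: separation of the eigenvalues.* Put $g_q=\Pi_qg$ and $g'_q=\Pi'_qg'$. The Riesz formula for $A\oplus A'$ gives polynomials $e_q$ of bounded degree and coefficients with $e_q(A)=\Pi_q$ and $e_q(A')=\Pi'_q$. Applying $e_q(d/dt)$ and Lemma 5, we get

$$g_q\approx g'_q,\qquad\|v^\top g_q\|_n\le C\|v^\top g\|_n\quad(v\in\mathbb R^d).\tag{18}$$

The second bound holds for every starting point in the range of $\Pi$.

For any path put $G(g)=h\sum_{i<n}g(t_i)g(t_i)^\top$ and $\kappa(g)=\log\det(I+G(g))$. Since $G(g)\le2G(\tilde g)+2\|g-\tilde g\|_n^2I$,

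$$g\approx\tilde g\quad\Longrightarrow\quad\kappa(g)=\kappa(\tilde g)+o(T).\tag{19}$$

By (18), $G(g)$ and $\sum_qG(g_q)$ are comparable up to constants. A change of basis with bounded norm and inverse makes the ranges of the $\Pi_q$ orthogonal. So, for all $w$ in the range of $\Pi$,

$$\kappa(e^{tA}w)=\sum_q\log\phi_q(w)+O(1),\qquad\phi_q(w)=\det\{I+G(e^{tA}\Pi_qw)\}.\tag{20}$$

*Step 3: use of the penalty.* Each $\phi_q$ is a positive polynomial of degree at most $2d$. Put $\bar\phi_q=\mathbb E_\vartheta\phi_q(Z)$. By equivalence of norms on polynomials,

$$\phi_q(w)\le C(1+|w|)^{2d}\bar\phi_q.\tag{21}$$

By (7) and Markov's inequality, with probability at least $1/2$ we have $\phi_q(Z)\ge c\bar\phi_q$ for all $q$ and $\|Y\|_n\le e^{o(T)}$. So (19) and (20) give

$$\log\mathbb E_\vartheta\det(I+G_n)\ge\sum_q\log\bar\phi_q-o(T).$$

Since $|\log\mathcal I_n(\vartheta)|\le2\sqrt T$, it follows that $\sum_q\kappa(g_q)\ge\sum_q\log\bar\phi_q-o(T)$. By (21), no term on the left exceeds the matching term on the right by more than $o(T)$. Therefore

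$$\kappa(g_q)\ge\log\bar\phi_q-o(T)\qquad\text{for each }q.\tag{22}$$

*Step 4: counting dimensions.* Let $r$ be the degree of the minimal polynomial of $A_\infty$ on its $q$-primary subspace. Let $r'$ be the dimension of the $q$-primary subspace of $A'_\infty$. We must show $r\le r'$, and may assume $r>0$.

Choose $v$ in the former subspace with $v,\dots,A_\infty^{r-1}v$ independent. Let $w=\beta e^{-TA}\Pi_qv$, with $\beta>0$ such that $|w|=1$. Then $\beta\ge e^{\alpha_qT-o(T)}$. Lemma 5 at the endpoint $T$ gives

$$G(e^{tA}w)\ge c\beta^2\sum_{j<r}(A^j\Pi_qv)(A^j\Pi_qv)^\top,$$

and the sum converges to a matrix of rank $r$. By (21) and (22), $\kappa(g_q)\ge2r\alpha_qT-o(T)$.

On the other hand, $G(g'_q)$ has rank at most $r'$ and norm at most $e^{2\alpha_qT+o(T)}$. So $\kappa(g'_q)\le2r'\alpha_qT+o(T)$. By (18) and (19), $r\le r'$. Exchanging the two sequences gives the other divisibility. □

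We can now prove the theorem. Appendix A defines a twin $A_N$ of $A$ for each invariant subspace $N\subset E(A)$. Consider the condition

$$f(A_N,\Sigma)=f(A,\Sigma)\quad\text{whenever the minimal polynomial of $A$ on $N$ is }p_A.\tag{R}$$

*(b) implies (c).* Condition (b) implies (R). By Lemma 8, $f$ takes equal values on compatible pairs. If (c) failed, compactness would give sequences as in Proposition 2 with $f(\vartheta_\infty)\ne f(\vartheta'_\infty)$, a contradiction.

*(c) implies (a).* Exhaust $\mathcal P$ by increasing compact sets $\Theta_j$ and fix an admissible step for each. Use the estimator for $\Theta_j$, letting $j=j(T)\to\infty$ slowly enough.

*(a) implies (b).* By Lemma 8 it suffices to prove (R). Fix $(A,\Sigma)$, and let $Z$ and $\mathbb P^z$ be as in Lemma 7. Along a subsequence of times, the estimator converges almost surely to $f(A,\Sigma)$. So it does under $\mathbb P^z$, for all $z$ outside a Lebesgue null set $\mathcal Z\subset E(A)$.

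Let $\langle z\rangle=\{a(A)z:\deg a<d\}$ be the cyclic subspace of $z$. For almost every polynomial $a$, the matrix $a(A)$ is invertible. Hence $\{(a,z):a(A)z\in\mathcal Z\}$ is null. By Fubini's theorem, for almost every $z$ the set $\mathcal Z\cap\langle z\rangle$ is null in $\langle z\rangle$.

For such $z$, Lemma 7 shows that the subsequence converges to $f(A,\Sigma)$ under $(A_{\langle z\rangle},\Sigma)$ as well. Consistency forces

$$f(A_{\langle z\rangle},\Sigma)=f(A,\Sigma).$$

By continuity this holds on the whole open set of $z$ with $\dim\langle z\rangle=\deg p_A$.

A subspace $N$ as in (R) contains such a $z$. Apply the last identity to both $A$ and $A_N$, and note that $(A_N)_{\langle z\rangle}=A_{\langle z\rangle}$ by Lemma 6(i). This proves (R). □

### 6.6 Proof of Corollary 1

We first show that $\vartheta_0$ is compatible only with itself. Let $A'\ne A_0$ be compatible with $A_0$. Let $B$ and $B'$ be the quotient maps of $A_0$ and $A'$ in the proof of Lemma 6(i). Their spectra are opposite and avoid the imaginary axis.

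If $B'$ had an explosive eigenvalue $\lambda$, both $\lambda$ and $-\lambda$ would be eigenvalues of $A_0$. So $B'$ is stable, and $\dim E(A')<\dim E(A_0)=\deg p_{A_0}$. This contradicts compatibility. By Proposition 2, $\hat\vartheta_n$ is consistent.

Now follow Sect. 6.4 with $\vartheta=\hat\vartheta_n$ and with constants depending on $\vartheta_0$. Bound (16) holds near $\vartheta_0$. The only change is that $A$ may have explosive eigenvalues $\lambda$ close to the imaginary eigenvalues of $A_0$. Each adds $CT\operatorname{Re}\lambda$ to the right side of (17). It suffices to show that, with probability at least $1-C\epsilon$ for large $n$,

$$T\operatorname{Re}\lambda\le1+C_\epsilon|\Delta G_n^{1/2}|.\tag{23}$$

Take $m=\lfloor\epsilon n\rfloor$. For large $n$, the eigenvalues of $F_0^m$ have modulus at most 1 or at least 4. So (4) holds for the expansion of $1/\chi$ on $|z|=1/2$. Expanding $(I-zF_0)^{-1}=P(z)/\chi(z^m)$ on $|z|^m=1/2$ gives

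$$F_0^j(I-\Pi)=\sum_la_lP_{j-ml},\qquad j\ge0 .$$

Let $\Pi_0$ be the spectral projection of $A_0$ for its imaginary eigenvalues. For $w\in\mathbb C^d$ put $\psi(s)=w^*e^{sA_0}\Pi_0$. The last display and Lemma 4 give, with probability at least $1-C\epsilon$ and for all $w$,

$$\|\psi\|_n^2\le C_\epsilon\,w^*V_mw\le C_\epsilon\,w^*G_nw/T .$$

Each spectral component of $\psi$ is a polynomial of degree less than $d$ times a factor of modulus one. Hence $|\psi(s)|\le C(1+s/T)^dT^{-1/2}\|\psi\|_n$ for all $s\ge0$.

Let $v$ be a unit left eigenvector of $A$ for $\lambda$, and suppose $\operatorname{Re}\lambda\ge1/T$. By consistency, $|v^*\Pi_0|\ge c$. Take $w^*=v^*\Delta=h^{-1}v^*(e^{h\lambda}I-F_0)$. Then

$$c\le|v^*\Pi_0|=\Big|h\sum_{j\ge0}e^{-\lambda t_{j+1}}\psi(t_j)\Big|\le\frac{C_\epsilon|\Delta G_n^{1/2}|}{T\operatorname{Re}\lambda}.$$

This is (23). The assertion on $\hat\Sigma_n$ follows from Theorem 2. □

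## Appendix A: The structure of twins

Fix $\Sigma$. By Definition 1, $A$ and $A'$ are twins exactly when $A'=A-\Sigma K$ for a symmetric solution of the Riccati equation

$$A^\top K+KA=K\Sigma K.\tag{24}$$

Lemma 6 is a version of the classification of such solutions due to Willems (1971) and Coppel (1974). We include a short proof.

**Lemma 6**

*(i) Twins that agree on $E(A)+E(A')$ are equal.*

*(ii) For each $A$-invariant subspace $N\subset E(A)$ there is a twin $A_N$ with $E(A_N)=N$ that agrees with $A$ on $N$. It depends continuously on $N$ among invariant subspaces of a given dimension.*

*(iii) Each class of twins contains a matrix $\bar A$ such that every member has the form $\bar A_N$.*

*Proof* (i) By (24), $\ker K$ is invariant under $A$ and $A'$, which agree on it. Suppose $K\ne0$. Write $K=\pi^\top D^{-1}\pi$, with $\pi$ surjective and $D$ symmetric and invertible. Define $B,B'$ by $\pi A=B\pi$ and $\pi A'=B'\pi$. Then (24) gives

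$$BD+DB^\top=\pi\Sigma\pi^\top>0,\qquad B'=-DB^\top D^{-1}.\tag{25}$$

Testing the first relation on a left eigenvector shows that $B$ has no imaginary eigenvalue. By the second, $B$ or $B'$ has an explosive eigenvalue. This is impossible if $\ker K\supset E(A)+E(A')$.

(ii) Let $\pi$ be a surjection whose kernel is the sum of $N$ and the non-explosive spectral subspace, and define $B$ by $\pi A=B\pi$. All eigenvalues of $B$ are explosive. Put

$$D=\int_0^\infty e^{-sB}\pi\Sigma\pi^\top e^{-sB^\top}ds,\qquad K=\pi^\top D^{-1}\pi,\qquad A_N=A-\Sigma K .$$

Then (25) and (24) hold. The matrix $A_N$ agrees with $A$ on $\ker\pi$ and is stable on the quotient. Locally, $\pi$ can be chosen continuously in $N$.

(iii) Negation preserves the twin relation. Put $\bar A=-(-A)_{\{0\}}$. By (i), it is the same for all twins of $A$. By construction it agrees with $A$ on $N=E(A)$. So $A=\bar A_N$, again by (i). □

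**Lemma 7** *Let $\Pi$ be the spectral projection onto $E(A)$. Under $(A,\Sigma)$, the limit $Z=\lim_{t\to\infty}e^{-tA}\Pi X_t$ is a nondegenerate Gaussian vector of $E(A)$. Let $\mathbb P^z$ be the law of $X$ given $Z=z$, defined for every $z$ by Gaussian regression. The law of $X$ under $(A_N,\Sigma)$ is the mixture of the $\mathbb P^z$ over a nondegenerate Gaussian law on $N$.*

*Proof* The first claim follows from $Z=\Pi x_0+\int_0^\infty e^{-sA}\Pi\Sigma^{1/2}dW_s$. With the notation of Lemma 6(ii), conditioning on $\pi Z=0$ gives a mixture of the stated form. We identify this conditional law.

Given the path up to time $t$, the vector $\pi Z$ is Gaussian with mean $e^{-tB}\pi X_t$ and covariance $e^{-tB}De^{-tB^\top}$. By Bayes' formula, the conditional law of the path on $[0,t]$ has density

$$\exp\big(t\operatorname{tr}B-\tfrac12X_t^\top KX_t+\tfrac12x_0^\top Kx_0\big)$$

with respect to the original law. By (25), $\operatorname{tr}(\Sigma K)=2\operatorname{tr}B$. Itô's formula and (24) turn the density into

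$$\exp\Big(-\int_0^tX_s^\top K\Sigma^{1/2}dW_s-\frac12\int_0^t|\Sigma^{1/2}KX_s|^2ds\Big).$$

This is the Girsanov density for the drift matrix $A-\Sigma K$. □

**Lemma 8** *A continuous function satisfying (R) takes equal values on compatible pairs.*

*Proof* Write the pair as $\bar A_N,\bar A_{N'}$, and put $g(N)=f(\bar A_N,\Sigma)$. By (R), $g$ agrees on any two nested invariant subspaces with the same minimal polynomial. We change $N$ into $N'$ one primary component at a time.

Fix a real irreducible factor $q$, and let $N_q,N'_q$ be the corresponding components. By compatibility, they are both zero or both nonzero. If the $q$-primary subspace of $\bar A$ is cyclic, its invariant subspaces form a chain of cyclic subspaces, and compatibility gives $N_q=N'_q$.

Otherwise $V=\ker q(\bar A)$ has dimension at least $2\deg q$. We show that any nonzero $N_q$ can be replaced by $V$ without changing $g$. Let $q^e$ be its minimal polynomial. If $e=1$, then $N_q\subset V$ and we are done.

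If $e\ge2$, choose $z\in N_q$ with minimal polynomial $q^e$, and choose $v\in V\setminus\langle z\rangle$. Then $\langle v\rangle\cap\langle z\rangle=\{0\}$. For $\epsilon\ne0$, the value of $g$ is unchanged along

$$N_q\ \supset\ \langle z\rangle\ \subset\ \langle z\rangle\oplus\langle v\rangle\ \supset\ \langle\epsilon z+v\rangle .$$

The last space is spanned by $q(\bar A)\langle z\rangle$ and the vectors $\bar A^j(\epsilon z+v)$, $j<\deg q$. As $\epsilon\to0$ it converges to $q(\bar A)\langle z\rangle\oplus\langle v\rangle$, which has the same dimension and minimal polynomial $q^{e-1}$. Continuity and induction on $e$ finish the proof. □

## References

Basak, G. K., Lee, P. (2008). Asymptotic properties of an estimator of the drift coefficients of multidimensional Ornstein–Uhlenbeck processes that are not necessarily stable. *Electronic Journal of Statistics*, *2*, 1309–1344.

Basawa, I. V., Brockwell, P. J. (1984). Asymptotic conditional inference for regular nonergodic models with an application to autoregressive processes. *Annals of Statistics*, *12*, 161–171.

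Carbery, A., Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, *8*, 233–248.

Coppel, W. A. (1974). Matrix quadratic equations. *Bulletin of the Australian Mathematical Society*, *10*, 377–401.

Faradonbeh, M. K. S., Tewari, A., Michailidis, G. (2018). Finite time identification in unstable linear systems. *Automatica*, *96*, 342–353.

Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Annales de l'Institut Henri Poincaré Probabilités et Statistiques*, *38*, 711–737.

Holberg, C., Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.

Jacod, J. (2006). Parametric inference for discretely observed non-ergodic diffusions. *Bernoulli*, *12*, 383–401.

Krener, A. J. (1988). Reciprocal diffusions and stochastic differential equations of second order. *Stochastics*, *24*, 393–422.

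Levy, B. C., Frezza, R., Krener, A. J. (1990). Modeling and estimation of discrete-time Gaussian reciprocal processes. *IEEE Transactions on Automatic Control*, *35*, 1013–1023.

Magdalinos, T., Petrova, K. (2025). Uniform inference with general autoregressive processes. Federal Reserve Bank of New York Staff Report 1151.

Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: Strong consistency and lag order determination. Working paper, Nuffield College, Oxford.

Phillips, P. C. B., Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory*, *29*, 808–837.

Sarkar, T., Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *Proceedings of Machine Learning Research*, *97*, 5610–5618.

Shimizu, Y. (2012). Estimation of parameters for discretely observed diffusion processes with a variety of rates for information. *Annals of the Institute of Statistical Mathematics*, *64*, 545–575.

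Willems, J. C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control*, *16*, 621–634.
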